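\documentclass{article}
\usepackage{fullpage}
\usepackage[round,comma]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{times}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Real}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tO}{\widetilde O}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\poly}{\mathrm{poly}(\nu)}
\newcommand{\alg}{\textsc{PairLQ}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\hG}{\widehat G}
\newcommand{\hH}{\widehat H}
\newcommand{\hR}{\widehat R}
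\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hT}{\widehat\Theta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Model-Free Linear Quadratic Control with the Optimal Regret Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-free methods for linear quadratic (LQ) control can match the $\sqrt T$ regret rate of model-based methods up to logarithmic factors, but their guarantees scale worse with the dimension. For neither family has the best leading constant been known. We determine this constant and attain it without fitting a model. For a system with $d$ inputs, our algorithm has expected regret $2d\sqrt{\kappa T}+\widetilde O(T^{3/8})$, where $\kappa=\tr(H_*WH_*(\Sigma_*-W))$, $W$ is the noise covariance, and $H_*$ and $\Sigma_*$ are the value matrix and stationary state covariance of the optimal policy. Conversely, no algorithm, model-based or model-free, achieves a smaller constant on any set of systems of positive Lebesgue measure. Together these results give the exact asymptotic minimax regret. The algorithm improves its policy using temporal differences evaluated on sums and differences of two observed transitions, one exploratory and one on-policy.
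\end{abstract}

\section{Introduction}

A reinforcement learning agent can use its data to estimate the dynamics and then plan, or it can estimate value functions and policies directly. The second, \emph{model-free}, route is simple and popular, but it is often suspected of wasting data. Linear quadratic (LQ) control is a natural place to test this suspicion. States and actions are continuous, yet there is enough structure to ask exactly how much an agent must pay for not knowing the system.

\citet{als2019} gave the first regret bound for model-free LQ control. Their MFLQ algorithm starts from a stable policy and has regret $O(T^{2/3+\xi}\log T)$ once $T$ exceeds a threshold exponential in $1/\xi$. \citet{cassel2021} later reached $\tO(dn^{3/2}\sqrt T)$ with a policy gradient method, where $n$ and $d$ are the state and action dimensions. Model-based methods achieve $\tO(d\sqrt{nT})$, which is optimal up to logarithmic and system-dependent factors \citep{simchowitz2020}. Two gaps remain: one between model-free and model-based guarantees, and one between the best upper and lower bounds.

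We close both gaps, in the setting of \citet{als2019}. We give a model-free algorithm whose expected regret is
\[
2d\sqrt{\kappa T}+\tO(T^{3/8}),\qquad \kappa=\tr\big(H_*WH_*(\Sigma_*-W)\big).
\]
The leading term contains no hidden factor. The coefficient of the second term and the required horizon are polynomial in the problem parameters and $\log T$. Since $\kappa\le n\norm{H_*}^2\norm W\norm{\Sigma_*}$, the leading term has the scaling $d\sqrt{nT}$. We then show that the constant $2d\sqrt\kappa$ cannot be lowered by any algorithm, except on a null set of systems. To our knowledge, no algorithm of either kind was previously known to attain the optimal constant.

The difficulty in the upper bound is that ordinary temporal difference (TD) estimates are too noisy. They observe the effect of each exploratory action along just one random state. We replay each exploratory transition against many on-policy transitions, which are almost free in terms of regret, and this averages the extra noise away.

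The difficulty in the lower bound is that an algorithm need not separate exploration from exploitation, and can learn from its own mistakes. We make the separation in hindsight, by regressing the actions on the states. The control loss then splits exactly into a term that measures information and a term that measures estimation error.

\subsection{Related work}

For model-based control, $\tO(\sqrt T)$ regret was proved by \citet{as2011}, and with efficient algorithms by \citet{cohen2019} and \citet{mania2019}. \citet{simchowitz2020} found the optimal dependence on the dimensions, \citet{jedra2022} bounded the expected regret, and \citet{wang2022} removed the logarithmic factors from a bound in probability. \citet{wang2021} computed the exact asymptotic regret and the limit law of the gain for one certainty-equivalent scheme, without a matching lower bound.

Lower bounds of order $\sqrt T$ are due to \citet{simchowitz2020}, \citet{cassel2020} and \citet{ziemann2022}, and \citet{liu2026} classifies the local minimax rates of structured problems. These bounds are not sharp in the constant. They rest on the fact that optimal feedback does not identify the system \citep{polderman1986}. From \citet{simchowitz2020} we take the perturbations that preserve the closed loop, the derivative of the gain along them, and the regression of actions on states. The view of regret as a budget for information follows \citet{ziemann2022}.

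Closest to our constant are two studies of simplified problems. \citet{colin2022} optimize an approximate model of the regret and conclude that exploration should come first when the horizon is known. \citet{gradina2026} proves a sharp constant, attained by exploring and then committing, for a scalar decision problem without state dynamics in which only injected probes are informative. Our proof ends with the same balance between probing energy and its inverse.

On the model-free side, policy iteration for LQ systems goes back to \citet{bradtke1994}. After MFLQ, \citet{krauth2019} obtained $\tO(T^{2/3})$ regret for least squares policy iteration. The method of \citet{cassel2021} has the best previous bound that we know of. It tunes its policy from costs alone, whereas ours, like MFLQ, also uses the observed states. \citet{tu2019} showed that least squares TD (LSTD) can need a factor $n$ more samples than a model-based estimator.

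Our first two phases use the value function estimators of \citet{als2019}. The final update is a one-step estimator in the sense of Le Cam, and our almost-everywhere lower bound is an analogue of his theorem on superefficiency (see \citealp{vaart1998}). One step suffices because policy iteration converges quadratically \citep{hewer1971}. Taking linear combinations of trajectories is standard in data-driven control \citep{willems2005}, and Bellman equations with cross terms between samples appear in the noise-free $Q$-learning method of \citet{lopez2023}.

\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\norm u_R^2=u^\top Ru$. In round $t$ the agent observes a state $x_t\in\Real^n$, chooses an action $a_t\in\Real^d$, and pays $c_t=c(x_t,a_t)$. An \emph{algorithm} is any measurable, possibly randomized, rule for choosing $a_t$ from the history. It may depend on the horizon $T\ge3$.

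\subsection{Linear quadratic control}

Let $z_t$ be the concatenation of $x_t$ and $a_t$. The dynamics and costs are
\[
x_{t+1}=Ax_t+Ba_t+w_{t+1}=\Theta z_t+w_{t+1},\qquad
c_t=x_t^\top Mx_t+a_t^\top Na_t=z_t^\top Cz_t ,
\]
where $\Theta=(A\;\;B)$, $C=\mathrm{diag}(M,N)$, $x_1=0$, and the $w_t$ are i.i.d.\ $\cN(0,W)$. The matrices $M,N,W\succ0$ are known and $\Theta$ is not.

A gain $K$, meaning the policy $a=-Kx$, is \emph{stable} if $\Gamma_K=A-BK$ has spectral radius below one. Its value matrix and stationary covariance solve
\[
H_K=M+K^\top NK+\Gamma_K^\top H_K\Gamma_K,\qquad \Sigma_K=\Gamma_K\Sigma_K\Gamma_K^\top+W .
\]
A value matrix $H$ has the state-action value matrix $G(H)=C+\Theta^\top H\Theta$. For $G\succ0$, the minimum of $z^\top Gz$ over $a$ equals $x^\top\cH(G)x$ and is attained at $a=-\cK(G)x$, where
\[
\cK(G)=G_{22}^{-1}G_{21},\qquad \cH(G)=G_{11}-G_{12}G_{22}^{-1}G_{21}.
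\]
In particular, $\cH$ is monotone and positively homogeneous.

Let $\cS$ be the open set of systems $\Theta$ that admit a stable gain. The following facts are classical \citep{bertsekas1995}. For $\Theta\in\cS$, the Riccati equation $H=\cH(G(H))$ has a unique positive definite solution $H_*$. With $G_*=G(H_*)$, the gain $K_*=\cK(G_*)$ is stable, and $H_{K_*}=H_*\preceq H_K$ for every stable $K$. The optimal average cost is $\lambda_*=\tr(H_*W)$. We abbreviate the subscript $K_*$ to $*$, and set $V_*(x)=x^\top H_*x$ and $R=N+B^\top H_*B$. Completing the square gives
\begin{equation}\label{eq:square}
c(x,a)+V_*(Ax+Ba)=V_*(x)+\norm{a+K_*x}_R^2 .
\end{equation}

Let $x_t^*$ and $c_t^*$ be the states and costs of $K_*$ under the same noise sequence. The regret is
\[
\Reg_T=\sum_{t=1}^T(c_t-c_t^*).
\]
Its expectation differs from $\E\sum_tc_t-T\lambda_*$ by a bounded amount; see \eqref{eq:total} below. Finally, define
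\[
F_K=W^{1/2}H_K\Gamma_K\Sigma_K^{1/2},\qquad
\kappa_K=\norm{F_K}_F^2=\tr\big(H_KWH_K(\Sigma_K-W)\big),\qquad \kappa=\kappa_{K_*}.
\]
Since $NK_*=B^\top H_*\Gamma_*$, we have $\kappa>0$ unless $A=0$.

\section{Model-free control with paired transitions}

Algorithm~\ref{alg}, which we call \alg, is given a stable gain $K_1$. It finds a rough approximation $K$ of $K_*$, evaluates it, and collects exploratory transitions around it. It then makes one accurate policy improvement step and commits to the result.

For a transition $y=(x,a,x_+)$ and a value estimate $\widehat V(x)=x^\top\hH x$, let $\mathrm{TD}(y)=c(x,a)+\widehat V(x_+)-\widehat V(x)$. With $y_t=(x_t,a_t,x_{t+1})$, the \emph{paired temporal difference} of rounds $s$ and $t$ is
\begin{equation}\label{eq:paired}
e_{s,t}=\tfrac14\big(\mathrm{TD}(y_t+y_s)-\mathrm{TD}(y_t-y_s)\big)
=z_s^\top Cz_t+x_{s+1}^\top\hH x_{t+1}-x_s^\top\hH x_t .
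\end{equation}

\begin{algorithm}[t]
\caption{\alg\ (stable gain $K_1$, horizon $T$)}\label{alg}
Set $T_0=\lceil T^{3/8}\rceil$, $\tau=\lceil T^{1/2}\rceil$, $m=\lceil T^{1/4}\rceil$ and $L=m\tau$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ $\cN(0,I_d)$.
\begin{enumerate}
\item Play $a_t=-K_1x_t+\xi_t$ for $T_0$ rounds. Compute $\hG$ by \eqref{eq:fvi}. Set $K=\cK(\hG)$ and $\hR=\hG_{22}$.
\item Play $a_t=-Kx_t$ for $L$ rounds. From these rounds compute $\hH$ by \eqref{eq:lstd}, and set
\[
\hS=\frac1L\sum_tx_tx_t^\top,\qquad \widehat\kappa=\tr\big(\hH W\hH(\hS-W)\big),\qquad \sigma^2=|\widehat\kappa|^{1/2}+T^{-1/8}.
\]
\item Play $a_s=-Kx_s+\eta_s$, with $\eta_s=\sigma\hR^{-1/2}\xi_s$, for $\tau$ rounds. Store the transitions.
\item Play $a_t=-Kx_t$ for $L$ rounds. Pair each round $t$ with a stored round $s(t)$, cycling $m$ times through the stored rounds. Set
\[
K_+=K+\frac1{\sigma^2L}\sum_te_{s(t),t}\,\eta_{s(t)}x_t^\top\hS^{-1}.
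\]
\item Play $a_t=-K_+x_t$ until round $T$.
\end{enumerate}
\emph{Safeguard.} If a required quantity is undefined, or a prescribed action has $\norm{a_t+K_1x_t}>T$, use $K_1$ in that round and all later rounds.
\end{algorithm}

The algorithm is model-free in the same sense as MFLQ. It forms no estimate of $A$, $B$ or $A-BK$, and in each of its Bellman equations the next state appears only inside a value function. It does rely on linearity of the dynamics when it adds two transitions. It stores $O(\sqrt T)$ transitions and runs in time $T\cdot\mathrm{poly}(n,d)$.

Let $\nu\ge2$ be an upper bound on $n$, $d$, $\norm\Theta$, $\norm{C^{\pm1}}$, $\norm{W^{\pm1}}$ and $\norm{H_{K_1}}$. The algorithm does not need to know $\nu$. We prove the following upper and lower bounds.

\begin{theorem}\label{thm:upper}
There is an absolute constant $p$ for which \alg\ satisfies the following.
\begin{enumerate}
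\item[(a)] If $T\ge(\nu\log T)^p$, then
\[
\big|\,\E\,\Reg_T-2d\sqrt{\kappa T}\,\big|\le(\nu\log T)^p\,T^{3/8}.
\]
\item[(b)] Let $\delta\in(0,1/2)$ and $\Lambda=\nu\log(T/\delta)$. If $T\ge\Lambda^p$, then with probability at least $1-2\delta$,
\[
\Reg_T\le2\sqrt{\kappa T}\Big(d+\sqrt{d\log(1/\delta)}+\log(1/\delta)\Big)+\Lambda^pT^{3/8}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix an arbitrary algorithm for each horizon $T$. For every compact $S\subset\cS$,
\[
\liminf_{T\to\infty}\int_S\frac{\E_\Theta\Reg_T}{\sqrt T}\,\mathrm d\Theta\ \ge\ \int_S2d\sqrt{\kappa(\Theta)}\,\mathrm d\Theta .
\]
Moreover, $\limsup_{T\to\infty}\E_\Theta\Reg_T/\sqrt T\ge2d\sqrt{\kappa(\Theta)}$ for Lebesgue almost every $\Theta\in\cS$.
\end{theorem}

An exceptional set is unavoidable, because a fixed gain has zero regret on the systems for which it is optimal.

\begin{corollary}\label{cor:minimax}
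Let $S$ be a nonempty compact set of systems that is the closure of its interior, and suppose that one gain $K_1$ is stable for all of them. Then
\[
\lim_{T\to\infty}\ \inf_{\text{algorithms}}\ \sup_{\Theta\in S}\frac{\E_\Theta\Reg_T}{\sqrt T}=2d\max_{\Theta\in S}\sqrt{\kappa(\Theta)},
\]
and \alg\ attains the limit without knowing $S$.
\end{corollary}
\begin{proof}
By continuity, one value of $\nu$ serves for all of $S$, so Theorem~\ref{thm:upper}(a) gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower} to small balls inside $S$ near a maximizer of $\kappa$, which is continuous by Lemma~\ref{lem:deriv}.
\end{proof}

Both theorems start from one decomposition. Let $u_t=a_t+K_*x_t$ and $\beta_T=\sum_{t\le T}\norm{u_t}_R^2$. Summing \eqref{eq:square} along the trajectory of any algorithm gives
\begin{equation}\label{eq:total}
\sum_{t=1}^Tc_t=\beta_T-V_*(x_{T+1})+\sum_{t=1}^T\big(2w_{t+1}^\top H_*\Theta z_t+V_*(w_{t+1})\big).
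\end{equation}
Subtracting the same identity for $K_*$, we get $\Reg_T=\alpha_T+\beta_T+\gamma_T$, where
\[
\alpha_T=2\sum_{t=1}^Tw_{t+1}^\top H_*(x_{t+1}-x_{t+1}^*),\qquad \gamma_T=V_*(x^*_{T+1})-V_*(x_{T+1}).
\]
The difference $x_{t+1}-x_{t+1}^*=\Gamma_*(x_t-x_t^*)+Bu_t$ is determined before $w_{t+1}$ is drawn. By Young's convolution inequality,
\begin{equation}\label{eq:young}
\sum_{t=1}^{T+1}\norm{x_t-x_t^*}^2\le\Big(\sum_{k\ge0}\norm{\Gamma_*^kB}\Big)^2\norm{R^{-1}}\,\beta_T .
\end{equation}
We will see that $\alpha_T$ and $\gamma_T$ are of lower order, and that phases 3 and 5 each contribute about $d\sqrt{\kappa T}$ to the mean of $\beta_T$.

\section{Value function estimation}\label{sec:est}

We use the following conventions in the proof of Theorem~\ref{thm:upper}. Fix $\delta$ and let $\Lambda=\nu\log(T/\delta)$. The letter $p$ denotes an absolute constant that may change between occurrences. We write $\poly$ for a quantity bounded by $\nu^p$, and $Y=\tO(b)$ for $\norm Y\le\Lambda^pb$. We assume that $T$ exceeds a sufficiently large absolute power of $\Lambda$. Each term $\tO(T^{-r})$ with $r>0$ below is then smaller than any threshold $\nu^{-p}$ that we need.

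We analyze the phases in order with the safeguard removed, conditioning each time on the earlier phases. The argument uses $\poly$ tail bounds in total. We apply each at level $\delta/\poly$, which affects only $p$. All the estimates therefore hold on one event $\cE$ of probability at least $1-\delta$.

Call a gain $K$ \emph{regular} if it is stable and $\norm{H_K}\le2\nu$. Both $K_1$ and $K_*$ are regular. Lemmas~\ref{lem:stable}--\ref{lem:V} use standard arguments and are proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:stable}
If $K$ is regular, then $\norm K\le2\nu$ and $\norm{\Gamma_K^k}\le2\nu\rho^k$, where $\rho^2=1-1/(2\nu^2)$. Hence $\sum_k\norm{\Gamma_K^k}$ and $\norm{\Sigma_K^{\pm1}}$ are $\poly$. If $\varepsilon=\norm{K-K_*}\le\nu^{-p}$ for a suitable absolute $p$, then $K$ is regular and
\[
\norm{H_K-H_*}\le\poly\,\varepsilon^2,\qquad \norm{\Sigma_K-\Sigma_*}+\norm{F_K-F_*}_F\le\poly\,\varepsilon .
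\]
\end{lemma}

\begin{lemma}\label{lem:avg}
Fix a regular $K$, a matrix $\Sigma_a\succeq0$ and a starting state, the last two of norm at most $b\ge1$. Play $a_t=-Kx_t+\Sigma_a^{1/2}\xi_t$ for $t=1,\dots,k$, where $k\le T$, and let $\zeta_t=(x_t,\xi_t,w_{t+1})$. Let $f_1,\dots,f_k$ be fixed polynomials of degree at most four with coefficients bounded by $b$. Let $\bar f_t$ be the mean of $f_t$ under the stationary law of $\zeta_t$. With probability at least $1-\delta$,
\[
\max_{t\le k}\big(\norm{\zeta_t}+\norm{x_{t+1}}\big)\le(b\Lambda)^p,\qquad
\Big|\sum_{t=1}^k\big(f_t(\zeta_t)-\bar f_t\big)\Big|\le(b\Lambda)^p\sqrt k .
\]
\end{lemma}

We apply Lemma~\ref{lem:avg} to matrices entry by entry. Its first bound ensures that each phase starts from a state of size $\tO(1)$.

\subsection{State-action value function}

For a symmetric matrix $H$, we estimate $G(H)$ from phase 1 by least squares:
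\[
\hG(H)=\argmin_{G=G^\top}\sum_t\big(c_t+x_{t+1}^\top Hx_{t+1}-\tr(HW)-z_t^\top Gz_t\big)^2 .
\]
This is an affine function of $H$, so it is computed only once. We then run value iteration:
\begin{equation}\label{eq:fvi}
H^0=0,\qquad H^{j+1}=\cH\big(\hG(H^j)\big),\qquad \hG=\hG(H^{T_0}).
\end{equation}
For the rest of the proof of Theorem~\ref{thm:upper}, $K=\cK(\hG)$ and $\Gamma=\Gamma_K$.

\begin{lemma}\label{lem:Q}
On $\cE$, both $K-K_*$ and $\hR-R$ are $\tO(T^{-3/16})$. In particular, $K$ is regular.
\end{lemma}

\subsection{State value function}

The LSTD estimate $\hH$ is the symmetric solution of the following linear system, where the sum runs over phase 2:
\begin{equation}\label{eq:lstd}
\sum_t\big(c_t-\tr(HW)+x_{t+1}^\top Hx_{t+1}-x_t^\top Hx_t\big)\,x_tx_t^\top=0 .
\end{equation}

\begin{lemma}\label{lem:V}
On $\cE$, the matrices $\hH-H_K$, $\hH-H_*$ and $\hS-\Sigma_K$ are $\tO(T^{-3/8})$, and
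\begin{equation}\label{eq:sigma}
\max\{\sqrt\kappa,\,T^{-1/8}\}\le\sigma^2\le\sqrt\kappa+2T^{-1/8}.
\end{equation}
\end{lemma}

\subsection{Paired temporal differences}

The next lemma is the main step of the upper bound. With sums over phase 3, let
\[
\Pi=\frac1\tau\sum_s\xi_s\xi_s^\top,\qquad \Xi=(\tau\Pi)^{-1/2}\sum_s\xi_sw_{s+1}^\top W^{-1/2}.
\]
The rounds of phase 3 are fixed in advance. Conditioning on the $\xi_s$ therefore shows that the $d\times n$ matrix $\Xi$ has i.i.d.\ standard normal entries. On $\cE$ we have $\Xi=\tO(1)$ by a Gaussian tail bound, and $\Pi=I+\tO(T^{-1/4})$ by Lemma~\ref{lem:avg}.

\begin{lemma}\label{lem:step}
On $\cE$,
\[
K_+-K_*=\frac1\sigma\Big(\tau^{-1/2}R^{-1/2}\,\Xi\,W^{1/2}H_*\Gamma_*+\tO(T^{-3/8})\Big).
\]
\end{lemma}
\begin{proof}
Let $s$ be a round of phase 3 and $t$ a round of phase 4. Then $x_{s+1}=\Gamma x_s+B\eta_s+w_{s+1}$ and $x_{t+1}=\Gamma x_t+w_{t+1}$. Substituting these and the two actions into \eqref{eq:paired} gives
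\[
e_{s,t}=v_s^\top x_t+x_{s+1}^\top\hH w_{t+1},\qquad
v_s^\top=x_s^\top D+\eta_s^\top g+w_{s+1}^\top\hH\Gamma ,
\]
where
\[
D=M+K^\top NK+\Gamma^\top\hH\Gamma-\hH,\qquad g=B^\top\hH\Gamma-NK .
\]
The matrix $D$ vanishes when $\hH$ is replaced by $H_K$. Also $B^\top H_*\Gamma-NK=R(K_*-K)$. By Lemmas~\ref{lem:Q} and~\ref{lem:V},
\begin{equation}\label{eq:Dg}
D=\tO(T^{-3/8}),\qquad g=\tO(T^{-3/16}),\qquad \hR^{-1}g=K_*-K+\tO(T^{-3/8}).
\end{equation}
The last estimate uses that $(\hR^{-1}R-I)(K_*-K)$ is a product of two terms of size $\tO(T^{-3/16})$.

Condition on the first three phases. Then $\xi_s$, $v_s$ and $x_{s+1}$ are fixed and of size $\tO(1)$. So $e_{s,t}\,\xi_sx_t^\top$ is a quadratic polynomial in $(x_t,w_{t+1})$ with stationary mean $\xi_sv_s^\top\Sigma_K$. Each stored round is used $m$ times, and Lemma~\ref{lem:avg} gives
\[
\frac1L\sum_te_{s(t),t}\,\xi_{s(t)}x_t^\top=\Big(\frac1\tau\sum_s\xi_sv_s^\top\Big)\Sigma_K+\tO(T^{-3/8}).
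\]
Since $\Sigma_K\hS^{-1}=I+\tO(T^{-3/8})$ and $\eta_s=\sigma\hR^{-1/2}\xi_s$, it follows that
\begin{equation}\label{eq:update}
K_+-K=\frac1\sigma\hR^{-1/2}\Big(\frac1\tau\sum_s\xi_sv_s^\top+\tO(T^{-3/8})\Big).
\end{equation}
By the definitions of $v_s$, $\Pi$ and $\Xi$,
\begin{align*}
\frac1\tau\sum_s\xi_sv_s^\top
&=\Big(\frac1\tau\sum_s\xi_sx_s^\top\Big)D+\sigma\Pi\hR^{-1/2}g+\tau^{-1/2}\Pi^{1/2}\,\Xi\,W^{1/2}\hH\Gamma\\
&=\sigma\hR^{-1/2}g+\tau^{-1/2}\,\Xi\,W^{1/2}\hH\Gamma+\tO(T^{-3/8}).
\end{align*}
Insert this into \eqref{eq:update} and use \eqref{eq:Dg} and $\sigma=\tO(1)$. This gives the claim with $\hR,\hH,\Gamma$ in place of $R,H_*,\Gamma_*$. Replacing them changes the expression in parentheses by $\tO(T^{-1/4}T^{-3/16})$.
\end{proof}

\noindent\textbf{Remark.} An update built on the ordinary TD error of round $s$ would carry the noise $\xi_sw_{s+1}^\top\hH\Gamma$ multiplied by $x_sx_s^\top\hS^{-1}$. For $x\sim\cN(0,\Sigma)$ and a fixed vector $h$, we have $\E\norm{h^\top xx^\top\Sigma^{-1/2}}^2=(n+2)\norm{h^\top\Sigma^{1/2}}^2$. Pairing removes this factor $n+2$, because it replaces $x_sx_s^\top$ by an average over $m$ states. The noise that remains is the same as in a least squares estimate of $B$, although no such estimate is formed.

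\section{Analysis of the \alg\ algorithm}

Let $\chi=\norm{\Xi F_*}_F^2/\kappa$, with $\chi=d$ if $\kappa=0$. Then $\E\chi=d$, and $\chi=\tO(1)$ on $\cE$.

\begin{lemma}\label{lem:terms}
On $\cE$, the safeguard is never triggered, and
\[
\beta_T=(d+\chi)\sqrt{\kappa T}+\tO(T^{3/8}),\qquad \alpha_T=\tO(T^{1/4}),\qquad \gamma_T=\tO(1).
\]
\end{lemma}
\begin{proof}
Let $\Delta=K_+-K_*$. By \eqref{eq:sigma}, $\norm{W^{1/2}H_*\Gamma_*}\le\sqrt{\nu\kappa}\le\sqrt\nu\,\sigma^2$ and $1/\sigma\le T^{1/16}$. Lemma~\ref{lem:step} therefore gives $\Delta=\tO(T^{-1/4})$, so $K_+$ is regular. By Lemma~\ref{lem:avg}, all states and actions of the algorithm and of $K_*$ are $\tO(1)$. Hence the safeguard is not triggered, and $\gamma_T=\tO(1)$.

We bound $\beta_T$ phase by phase. Phase 1 contributes $\tO(T_0)=\tO(T^{3/8})$. In phases 2 and 4, $u_t=(K_*-K)x_t$, so they contribute $\tO(LT^{-3/8})=\tO(T^{3/8})$. In phase 3, $u_s=\eta_s+\tO(T^{-3/16})$. Its contribution is
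\[
\sigma^2\tau\tr\big(\hR^{-1/2}R\hR^{-1/2}\Pi\big)+\tO(T^{5/16})
=d\sigma^2\tau+\tO(T^{5/16})=d\sqrt{\kappa T}+\tO(T^{3/8}).
\]
Phase 5 has $T-O(T^{3/4})$ rounds, with $u_t=-\Delta x_t$. By Lemmas~\ref{lem:stable} and~\ref{lem:avg}, its states satisfy $\sum_tx_tx_t^\top=T\Sigma_*+\tO(T^{3/4})$. Up to $\tO(T^{1/4})$, its contribution is therefore
\[
T\norm{R^{1/2}\Delta\Sigma_*^{1/2}}_F^2
=\frac T{\sigma^2}\big\lVert\tau^{-1/2}\Xi F_*+\tO(T^{-3/8})\big\rVert_F^2
=\frac T\tau\,\frac\kappa{\sigma^2}\,\chi+\tO\Big(\frac{\sqrt\kappa}{\sigma^2}T^{3/8}+\frac{T^{1/4}}{\sigma^2}\Big).
\]
By \eqref{eq:sigma}, the last term is $\tO(T^{3/8})$ and $0\le\sqrt\kappa-\kappa/\sigma^2\le2T^{-1/8}$. Since $T/\tau=\sqrt T+O(1)$, phase 5 contributes $\chi\sqrt{\kappa T}+\tO(T^{3/8})$.

For $\alpha_T$, let $Q=4\sum_t\norm{W^{1/2}H_*(x_{t+1}-x_{t+1}^*)}^2$. The increments of $\alpha_T$ are conditionally centered Gaussian, so $\E\exp(r\alpha_T-r^2Q/2)=1$ for every real $r$. Markov's inequality with $r=\pm T^{-1/4}$ gives $|\alpha_T|\le T^{-1/4}Q/2+\tO(T^{1/4})$. By \eqref{eq:young}, $Q=\tO(\sqrt T)$.
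\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:terms}, on $\cE$,
\begin{equation}\label{eq:law}
\Reg_T=(d+\chi)\sqrt{\kappa T}+\tO(T^{3/8}).
\end{equation}
If $\kappa>0$, then $\chi=\sum_i\omega_ig_i^2$ for independent standard normal $g_i$ and weights $\omega_i\in[0,1]$ that sum to $d$. Lemma 1 of \citet{laurent2000} states that such a sum exceeds its mean by more than $2\norm\omega_2\sqrt r+2\norm\omega_\infty r$ with probability at most $e^{-r}$. Taking $r=\log(1/\delta)$ proves (b).

For (a), take $\delta=T^{-6}$. We always have $x_{t+1}=\Gamma_{K_1}x_t+B(a_t+K_1x_t)+w_{t+1}$, and the safeguard enforces $\norm{a_t+K_1x_t}\le T$. Hence $\E\norm{z_t}^4\le\poly T^4$ and $\E\,\Reg_T^2\le\poly T^6$. By Cauchy--Schwarz, the complement of $\cE$ contributes at most $\poly$ to the expectations of $|\Reg_T|$ and of $(d+\chi)\sqrt{\kappa T}$. Now take expectations in \eqref{eq:law}.
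\end{proof}

\section{Lower bound}

We now prove Theorem~\ref{thm:lower}. We need the derivative of the optimal gain along perturbations that optimal feedback cannot detect. The formula is due to \citet{simchowitz2020}, and Appendix~\ref{app:deriv} contains a short proof.

\begin{lemma}\label{lem:deriv}
The quantities $H_*$, $K_*$, $R$, $\Sigma_*$, $F_*$ and $\kappa$ are smooth functions on $\cS$. For $D\in\Real^{n\times d}$, the derivative of $K_*$ in the direction $D\,(K_*\;\;I)$ is $R^{-1}D^\top H_*\Gamma_*$.
\end{lemma}

In this section constants may depend on $S$, and $|S|$ denotes Lebesgue measure. The symbols $O_P$ and $o_P$ denote boundedness and convergence to zero in probability as $T\to\infty$.

\subsection{Reduction to the control loss}

Fix $\Theta\in S$ and an algorithm of finite expected cost. Let $r_t=\E_\Theta\sum_{s\le t}c_s-t\lambda_*$. By \eqref{eq:total}, $r_t=\E_\Theta\beta_t-\E_\Theta V_*(x_{t+1})$. The same identity for $K_*$ shows that $\E_\Theta\Reg_T\ge r_T$. Choose $\mu\in(0,1)$ such that $M\succeq\mu H_*$ on $S$. Then $c_{t+1}\ge\mu V_*(x_{t+1})$, so
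\[
r_{t+1}\ge(1-\mu)r_t+\mu\,\E_\Theta\beta_t-\lambda_* .
\]
Unrolling from $r_0=0$, and using that $\beta_t$ is nonnegative and nondecreasing, we get
\[
\E_\Theta\Reg_T\ge\big(1-(1-\mu)^k\big)\E_\Theta\beta_{T-k}-\lambda_*/\mu\qquad(1\le k\le T).
\]
This also holds trivially when the expected cost is infinite. It therefore suffices to prove the integral bound with $\beta_T$ in place of $\Reg_T$. We can then apply that bound to the first $T-k$ rounds and let $k\to\infty$.

Since $\beta_T\ge0$, we may intersect $S$ with $\{\kappa\ge\kappa_0\}$ and let $\kappa_0\downarrow0$ at the end. So assume that $\kappa$ is bounded away from zero on $S$ and that $|S|>0$. Draw $\Theta$ uniformly from $S$. We must show that
\begin{equation}\label{eq:goal}
\liminf_{T\to\infty}\E\beta_T/\sqrt T\ge2d\,\E\sqrt{\kappa(\Theta)} .
\end{equation}
Passing to a subsequence that attains the lower limit, we may assume that $\E\beta_T=O(\sqrt T)$.

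\subsection{Separating exploration from exploitation}

Let $Z=T^{1/4}I+\sum_{t\le T}z_tz_t^\top$, and define
\[
X=Z_{11},\qquad \bar K=-Z_{21}X^{-1},\qquad \Psi=Z_{22}-Z_{21}X^{-1}Z_{12}\succeq T^{1/4}I .
\]
Up to regularization, $\bar K$ is the gain that best fits the actions in hindsight, and $\Psi$ is the Gram matrix of the residuals. For $\theta\in\cS$, with $R$ and $K_*$ evaluated at $\theta$, let
\begin{equation}\label{eq:split}
\ell(\theta)=\tr\big(R\,(K_*\;\;I)Z(K_*\;\;I)^\top\big)
=\tr(R\Psi)+\tr\big(R(K_*-\bar K)X(K_*-\bar K)^\top\big).
\end{equation}
The first expression shows that $\ell(\Theta)=\beta_T+O(T^{1/4})$.

The law of large numbers for $x_t^*$, together with \eqref{eq:young} and Cauchy--Schwarz, gives the first estimate below. The other two then follow from \eqref{eq:split} and $\ell(\Theta)=O_P(\sqrt T)$:
\begin{equation}\label{eq:gram}
X/T=\Sigma_*(\Theta)+o_P(1),\qquad \bar K=K_*(\Theta)+o_P(1),\qquad \Psi=O_P(\sqrt T).
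\end{equation}
In particular, $Z=O_P(T)$.

\subsection{The posterior distribution}

For the analysis, add an observation $Y=\Theta+T^{-1/8}W^{1/2}\Omega_0$, where $\Omega_0$ is an independent matrix of standard normals. Let $\cD$ consist of $Y$ and the trajectory $(x_1,a_1,\dots,a_T,x_{T+1})$. Let $\mathsf m$ be the measure on such data formed from the algorithm's kernels for the actions and Lebesgue measure for $Y,x_2,\dots,x_{T+1}$. It does not depend on the system. Under the system $\theta$, the density of $\cD$ with respect to $\mathsf m$ is a constant times
\[
\exp\Big(-\tfrac12\sum_t\norm{x_{t+1}-\theta z_t}_{W^{-1}}^2-\tfrac12T^{1/4}\norm{W^{-1/2}(Y-\theta)}_F^2\Big).
\]
Completing the square, we write this density as $h(\cD)\varphi_\cD(\theta)$. Here $\varphi_\cD$ is the Gaussian probability density under which the rows of $W^{-1/2}(\theta-\hT)$ are i.i.d.\ $\cN(0,Z^{-1})$, and
\[
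\hT=\Big(\sum_tx_{t+1}z_t^\top+T^{1/4}Y\Big)Z^{-1}
=\Theta+\Big(\sum_tw_{t+1}z_t^\top+T^{1/8}W^{1/2}\Omega_0\Big)Z^{-1}.
\]
The posterior law of $\Theta$ is $\varphi_\cD$ conditioned on $S$.

We use Theorem 1 of \citet{aps2011} in the following form. If $g_{t+1}$ is standard normal given the past, which includes $z_t$, then with probability at least $1-\delta$,
\[
\Big\lVert\sum_tg_{t+1}z_t\Big\rVert_{Z^{-1}}^2\le\log\det(T^{-1/4}Z)+2\log(1/\delta).
\]
Apply this to each coordinate of $W^{-1/2}w_{t+1}$. Since $Z\succeq T^{1/4}I$ and $Z=O_P(T)$, we get $\hT-\Theta=O_P(T^{-1/8}\sqrt{\log T})=o_P(1)$.

Block inversion gives $Z^{-1}=(I\;\;0)^\top X^{-1}(I\;\;0)+(\bar K\;\;I)^\top\Psi^{-1}(\bar K\;\;I)$. Take fresh standard normal matrices $\Omega_1\in\Real^{n\times n}$ and $\Omega_2\in\Real^{n\times d}$. Then
\begin{equation}\label{eq:sample}
\Theta'=\hT+W^{1/2}\Omega_1X^{-1/2}(I\;\;0)+W^{1/2}\Omega_2\Psi^{-1/2}(\bar K\;\;I)
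\end{equation}
has conditional density $\varphi_\cD$ given $\cD$, and $\Theta'-\Theta=o_P(1)$. On $S$, the posterior density is at least $\varphi_\cD$. Since $\ell(\theta)$ is a nonnegative function of $\theta$ and $\cD$,
\begin{equation}\label{eq:swap}
\E\,\ell(\Theta)\ge\E\big[\ell(\Theta')\mathbf 1\{\Theta'\in S\}\big].
\end{equation}

\begin{lemma}\label{lem:inside}
$\Prob(\Theta'\in S)\to1$.
\end{lemma}
\begin{proof}
The marginal density of $\cD$ is $|S|^{-1}h(\cD)\int_S\varphi_\cD\le|S|^{-1}h(\cD)$. The density of $\Theta'$ at any point $\theta$ is therefore at most $|S|^{-1}\int h(\cD)\varphi_\cD(\theta)\,\mathrm d\mathsf m=|S|^{-1}$. If $S_r$ is the closed $r$-neighborhood of $S$, then
\[
\Prob(\Theta'\notin S)\le\Prob(\norm{\Theta'-\Theta}>r)+|S_r\setminus S|/|S| .
\]
Let $T\to\infty$ and then $r\downarrow0$. The last term vanishes because $S$ is compact.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

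Fix $r>0$ so small that $S_{2r}\subset\cS$ and $\kappa>0$ on $S_{2r}$. With probability tending to one, $\hT\in S_r$ and $\norm{\Theta'-\hT}\le r$. In this subsection, $R$, $K_*$, $\Sigma_*$, $F_*$ and $\kappa$ without an argument are evaluated at $\hT$, so they are functions of $\cD$.

Let $\psi=\norm{\Psi^{-1/2}}\le T^{-1/8}$. By \eqref{eq:gram}, $1/\psi=O_P(T^{1/4})$, so $X^{-1/2}=O_P(T^{-1/2})=o_P(\psi)$. Also $\bar K-K_*=o_P(1)$. Thus \eqref{eq:sample} becomes
\[
\Theta'-\hT=W^{1/2}\Omega_2\Psi^{-1/2}(K_*\;\;I)+o_P(\psi).
\]
Expand $K_*(\cdot)$ at $\hT$ using Lemma~\ref{lem:deriv}. The second-order remainder is $O_P(\psi^2)$, so
\[
R^{1/2}\big(K_*(\Theta')-\bar K\big)\Sigma_*^{1/2}=J+J',\qquad J'=o_P(\psi),
\]
where
\[
J=R^{1/2}(K_*-\bar K)\Sigma_*^{1/2}+R^{-1/2}\Psi^{-1/2}\Omega_2^\top F_* .
\]
Given $\cD$, the matrix $J$ is Gaussian, and
\[
\E\big[\norm J_F^2\mid\cD\big]\ge v:=\kappa\tr(R^{-1}\Psi^{-1})\ge\kappa\psi^2/\norm R .
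\]
In particular, $J'=o_P(\sqrt v)$.

Fix $\varepsilon\in(0,1/5)$, and let $\cG$ be the event that
\[
\hT\in S_r,\quad \Theta'\in S,\quad R(\Theta')\succeq(1-\varepsilon)R,\quad X\succeq(1-\varepsilon)T\Sigma_*,\quad \norm{J'}_F^2\le\varepsilon^2v .
\]
By Lemma~\ref{lem:inside} and the estimates above, $\Prob(\cG)\to1$. On $\cG$, the identity \eqref{eq:split} and the inequality $\norm{J+J'}_F^2\ge(1-\varepsilon)\norm J_F^2-\norm{J'}_F^2/\varepsilon$ give
\[
\ell(\Theta')\ge(1-\varepsilon)^2\Big(\tr(R\Psi)+T\big((1-\varepsilon)\norm J_F^2-\varepsilon v\big)\Big).
\]

Let $q=\Prob(\cG^c\mid\cD)$. Since $\E q\to0$, the event $\{3q\le\varepsilon^2\}$ has probability tending to one. Every Gaussian variable $g$ satisfies $\E g^4\le3(\E g^2)^2$, so Minkowski's inequality gives $\E[\norm J_F^4\mid\cD]\le3\,\E[\norm J_F^2\mid\cD]^2$. By Cauchy--Schwarz, on $\{3q\le\varepsilon^2\}$,
\[
\E\big[\norm J_F^2\mathbf 1_\cG\mid\cD\big]\ge(1-\sqrt{3q})\,\E\big[\norm J_F^2\mid\cD\big]\ge(1-\varepsilon)v .
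\]
On the same event we therefore have
\[
\E\big[\ell(\Theta')\mathbf 1_\cG\mid\cD\big]
\ge(1-5\varepsilon)\Big(\tr(R\Psi)+T\kappa\tr\big((R\Psi)^{-1}\big)\Big)
\ge(1-5\varepsilon)\,2d\sqrt{\kappa T}.
\]
The last step applies $\lambda+T\kappa/\lambda\ge2\sqrt{\kappa T}$ to each of the $d$ eigenvalues of $R\Psi$, which are positive. Now take expectations and use \eqref{eq:swap}, $\ell(\Theta)=\beta_T+O(T^{1/4})$, and $\kappa(\hT)-\kappa(\Theta)=o_P(1)$ with bounded convergence. Letting $\varepsilon\downarrow0$ proves \eqref{eq:goal}, and hence the first claim of the theorem.

Suppose that the second claim fails. By countable subadditivity, there are $\varepsilon>0$, an integer $T'$, and a set of positive measure on which $\E_\Theta\Reg_T\le(2d\sqrt{\kappa(\Theta)}-\varepsilon)\sqrt T$ for all $T\ge T'$. This set has a compact subset of positive measure, which contradicts the first claim. \qed

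\section{Discussion}

For LQ control with a known horizon, the price of not knowing the dynamics is $2d\sqrt{\kappa T}$ to leading order, and an algorithm based on value functions need pay no more. In our algorithm, half of this price is spent on exploration with covariance proportional to $R^{-1}$, and half on the remaining error in the gain.

The results concern long horizons. We have not optimized the remainder $T^{3/8}$ or its polynomial coefficient, and we make no empirical claims. Like MFLQ, our algorithm needs a stable initial gain, the horizon, and Gaussian noise of known covariance. We leave open the optimal constant when the horizon is unknown, and the optimal constant for algorithms that learn from costs alone.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2019)]{als2019} Y.~Abbasi-Yadkori, N.~Lazi\'c, and C.~Szepesv\'ari. Model-free linear quadratic control via reduction to expert prediction. \emph{AISTATS}, 2019. arXiv:1804.06021.
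\bibitem[Abbasi-Yadkori et~al.(2011)]{aps2011} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abbasi-Yadkori and Szepesv\'ari(2011)]{as2011} Y.~Abbasi-Yadkori and C.~Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. \emph{COLT}, 2011.
\bibitem[Bertsekas(1995)]{bertsekas1995} D.~Bertsekas. \emph{Dynamic Programming and Optimal Control}. Athena Scientific, 1995.
\bibitem[Bradtke et~al.(1994)]{bradtke1994} S.~Bradtke, B.~E. Ydstie, and A.~Barto. Adaptive linear quadratic control using policy iteration. \emph{American Control Conference}, 1994.
\bibitem[Cassel et~al.(2020)]{cassel2020} A.~Cassel, A.~Cohen, and T.~Koren. Logarithmic regret for learning linear quadratic regulators efficiently. \emph{ICML}, 2020.
\bibitem[Cassel and Koren(2021)]{cassel2021} A.~Cassel and T.~Koren. Online policy gradient for model free learning of linear quadratic regulators with $\sqrt T$ regret. \emph{ICML}, 2021.
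\bibitem[Cohen et~al.(2019)]{cohen2019} A.~Cohen, T.~Koren, and Y.~Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. \emph{ICML}, 2019.
\bibitem[Colin et~al.(2022)]{colin2022} K.~Colin, H.~Hjalmarsson, and X.~Bombois. Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems. arXiv:2211.07949, 2022.
\bibitem[Gradina(2026)]{gradina2026} I.~Gradina. Information--exploration duality under identification: sharp regret constants, probe-variance caps, and the alignment price of confounding. arXiv:2612.11287, 2026.
\bibitem[Hewer(1971)]{hewer1971} G.~Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. \emph{IEEE Transactions on Automatic Control}, 1971.
\bibitem[Janson(1997)]{janson1997} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
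\bibitem[Jedra and Proutiere(2022)]{jedra2022} Y.~Jedra and A.~Proutiere. Minimal expected regret in linear quadratic control. \emph{AISTATS}, 2022.
\bibitem[Krauth et~al.(2019)]{krauth2019} K.~Krauth, S.~Tu, and B.~Recht. Finite-time analysis of approximate policy iteration for the linear quadratic regulator. \emph{NeurIPS}, 2019.
\bibitem[Laurent and Massart(2000)]{laurent2000} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 2000.
\bibitem[Liu(2026)]{liu2026} Z.~Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
\bibitem[Lopez et~al.(2023)]{lopez2023} V.~Lopez, M.~Alsalti, and M.~M\"uller. Efficient off-policy Q-learning for data-based discrete-time LQR problems. \emph{IEEE Transactions on Automatic Control}, 2023.
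\bibitem[Mania et~al.(2019)]{mania2019} H.~Mania, S.~Tu, and B.~Recht. Certainty equivalence is efficient for linear quadratic control. \emph{NeurIPS}, 2019.
\bibitem[Polderman(1986)]{polderman1986} J.~W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. \emph{Systems \& Control Letters}, 1986.
\bibitem[Simchowitz and Foster(2020)]{simchowitz2020} M.~Simchowitz and D.~Foster. Naive exploration is optimal for online LQR. \emph{ICML}, 2020.
\bibitem[Tu and Recht(2019)]{tu2019} S.~Tu and B.~Recht. The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. \emph{COLT}, 2019.
\bibitem[van~der Vaart(1998)]{vaart1998} A.~van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Wang and Janson(2021)]{wang2021} F.~Wang and L.~Janson. Exact asymptotics for linear quadratic adaptive control. \emph{JMLR}, 2021.
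\bibitem[Wang and Janson(2022)]{wang2022} F.~Wang and L.~Janson. Rate-matching the regret lower-bound in the linear quadratic regulator with unknown dynamics. arXiv:2202.05799, 2022.
\bibitem[Willems et~al.(2005)]{willems2005} J.~Willems, P.~Rapisarda, I.~Markovsky, and B.~De~Moor. A note on persistency of excitation. \emph{Systems \& Control Letters}, 2005.
\bibitem[Ziemann and Sandberg(2022)]{ziemann2022} I.~Ziemann and H.~Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.
\end{thebibliography}

\appendix
\section{Value function estimation}\label{app:est}

\subsection{Proof of Lemma~\ref{lem:stable}}

If $K$ is regular, then $I/\nu\preceq H_K\preceq2\nu I$, $K^\top NK\preceq H_K$, and $\Gamma_K^\top H_K\Gamma_K\preceq H_K-I/\nu\preceq\rho^2H_K$. These give the bounds on $K$ and $\Gamma_K^k$. The bounds on $\Sigma_K$ follow from $\Sigma_K=\sum_k\Gamma_K^kW(\Gamma_K^k)^\top\succeq W$.

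Now let $\Delta=K-K_*$. Setting $a=-Kx$ in \eqref{eq:square} gives
\[
H_*-\Gamma_K^\top H_*\Gamma_K=M+K^\top NK-\Delta^\top R\Delta .
\]
If $\norm\Delta\le\nu^{-p}$, the right side is at least $\frac12(M+K^\top NK)$. Then $K$ is stable by Lyapunov's theorem, and $H_K\preceq2H_*$, so $K$ is regular. Subtracting Lyapunov equations gives
\[
H_K-H_*=\sum_{k\ge0}(\Gamma_K^k)^\top\Delta^\top R\Delta\,\Gamma_K^k,\qquad
\Sigma_K-\Sigma_*=\sum_{k\ge0}\Gamma_K^k\big(\Gamma_K\Sigma_*\Gamma_K^\top-\Gamma_*\Sigma_*\Gamma_*^\top\big)(\Gamma_K^k)^\top .
\]
These yield the bounds on $H_K-H_*$ and $\Sigma_K-\Sigma_*$. The bound on $F_K-F_*$ follows because the matrix square root is $\sqrt\nu$-Lipschitz on $\{\Sigma\succeq I/\nu\}$. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}

Let $\zeta_t^\circ=(x_t^\circ,\xi_t,w_{t+1})$ be the stationary process driven by the same noise from an independent initial state. It is centered Gaussian, and $x_t-x_t^\circ=\Gamma_K^{t-1}(x_1-x_1^\circ)$. By Gaussian tails and a union bound, $\max_t\norm{\zeta_t^\circ}\le(b\Lambda)^p$ with probability at least $1-\delta/2$. On this event, Lemma~\ref{lem:stable} gives the first claim and also $\sum_t|f_t(\zeta_t)-f_t(\zeta_t^\circ)|\le(b\Lambda)^p$.

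It remains to bound $U=\sum_t(f_t(\zeta_t^\circ)-\bar f_t)$. By Lemma~\ref{lem:stable}, the cross-covariance of $\zeta_s^\circ$ and $\zeta_t^\circ$ has norm at most $(b\nu)^p\rho^{|t-s|}$. By Isserlis' formula, the covariance of $f_s(\zeta_s^\circ)$ and $f_t(\zeta_t^\circ)$ is a sum of $\poly$ terms. Each term is a product of two coefficients and at most four covariances, at least one of which is an entry of this cross-covariance. Hence $\E U^2\le(b\nu)^pk$.

Gaussian hypercontractivity \citep[Chapter~5]{janson1997} states that a polynomial $U$ of degree at most four in jointly Gaussian variables satisfies $(\E|U|^q)^{1/q}\le(q-1)^2(\E U^2)^{1/2}$ for $q\ge2$. Markov's inequality with $q=\max\{2,\log(2/\delta)\}$ gives $|U|\le(b\Lambda)^p\sqrt k$ with probability at least $1-\delta/2$. \qed

\subsection{Proof of Lemma~\ref{lem:Q}}

For $z\sim\cN(0,\Sigma)$, define the operator $\cL_\Sigma(G)=\E[(z^\top Gz)zz^\top]$ on symmetric matrices. It satisfies
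\begin{equation}\label{eq:coercive}
\tr\big(G\cL_\Sigma(G)\big)=\E(z^\top Gz)^2\ge2\lambda_{\min}(\Sigma)^2\norm G_F^2 .
\end{equation}
In phase 1, the stationary covariance of $(x_t,\xi_t)=(x_t,a_t+K_1x_t)$ is at least $I/\nu$. So the stationary covariance of $z_t$ is at least $I/\poly$. By \eqref{eq:coercive} and Lemma~\ref{lem:avg}, the empirical operator $\widehat\cL(G)=T_0^{-1}\sum_t(z_t^\top Gz_t)z_tz_t^\top$ has an inverse of norm $\poly$. The normal equations read
\[
\widehat\cL\big(\hG(H)-G(H)\big)=\frac1{T_0}\sum_t\big(x_{t+1}^\top Hx_{t+1}-\tr(HW)-z_t^\top\Theta^\top H\Theta z_t\big)z_tz_t^\top .
\]
The summands are linear in $H$ and have stationary mean zero. Applying Lemma~\ref{lem:avg} with $H$ ranging over an orthonormal basis gives $\norm{\hG(H)-G(H)}\le\tO(T^{-3/16})\norm H$ for all $H$ simultaneously. Hence there is $\varepsilon=\tO(T^{-3/16})$, with $\varepsilon\le1/2$, such that
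\[
-\varepsilon C\preceq\hG(H)-G(H)\preceq\varepsilon C\qquad\text{whenever }0\preceq H\preceq2H_* .
\]

Let $\mu=1/(\nu\norm{G_*})$, so that $C\succeq\mu G_*$, and let $q_j=(1-\mu)^j$. We show by induction that
\[
(1-\varepsilon)(1-q_j)H_*\preceq H^j\preceq(1+\varepsilon)H_* .
\]
This holds for $j=0$. If it holds for $j$, then
\[
(1+\varepsilon)G_*\succeq\hG(H^j)\succeq(1-\varepsilon)\big((1-q_j)G_*+q_jC\big)\succeq(1-\varepsilon)(1-q_{j+1})G_* .
\]
Applying the monotone and homogeneous map $\cH$ gives the claim for $j+1$. Since $q_{T_0}\le1/(\mu T_0)$, the last display with $j=T_0$ shows that $\hG-G_*=\tO(T^{-3/16})$. The lemma follows from $R\succeq I/\nu$ and Lemma~\ref{lem:stable}. \qed

\subsection{Proof of Lemma~\ref{lem:V}}

Divided by $L$, the left side of \eqref{eq:lstd} is an affine function of $H$. Its stationary mean is
\[
-\cL_{\Sigma_K}\big((H-H_K)-\Gamma^\top(H-H_K)\Gamma\big).
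\]
By \eqref{eq:coercive} and Lemma~\ref{lem:stable}, the linear part of this mean has an inverse of norm $\poly$. By Lemma~\ref{lem:avg}, the empirical coefficients are within $\tO(L^{-1/2})=\tO(T^{-3/8})$ of their stationary means. So $\hH$ exists, is unique, and satisfies $\hH-H_K=\tO(T^{-3/8})$. Lemma~\ref{lem:avg} also gives $\hS-\Sigma_K=\tO(T^{-3/8})$, and Lemmas~\ref{lem:stable} and~\ref{lem:Q} give $H_K-H_*=\tO(T^{-3/8})$.

It follows that $\widehat\kappa-\kappa_K=\tO(T^{-3/8})$, and therefore
\[
\big||\widehat\kappa|^{1/2}-\sqrt\kappa\big|\le|\widehat\kappa-\kappa_K|^{1/2}+\norm{F_K-F_*}_F=\tO(T^{-3/16}).
\]
By our assumption on $T$, this is at most $T^{-1/8}$, which proves \eqref{eq:sigma}. \qed

\section{Proof of Lemma~\ref{lem:deriv}}\label{app:deriv}

The derivative of $\cH$ at $G_*$ is $\dot G\mapsto(I\;\;{-K_*^\top})\,\dot G\,(I\;\;{-K_*^\top})^\top$. So the derivative of $H-\cH(C+\Theta^\top H\Theta)$ with respect to $H$ at $H_*$ is the invertible map $\dot H\mapsto\dot H-\Gamma_*^\top\dot H\Gamma_*$. By the implicit function theorem and uniqueness of the positive definite solution, $H_*$ is smooth in $\Theta$. The other quantities are then smooth as well.

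In the direction $\dot A=DK_*$, $\dot B=D$, we have $\dot A-\dot BK_*=0$. Differentiating the Riccati equation gives $\dot H_*=\Gamma_*^\top\dot H_*\Gamma_*$, so $\dot H_*=0$. Also $\dot\Gamma_*=-B\dot K_*$. Differentiating $NK_*=B^\top H_*\Gamma_*$ now gives $N\dot K_*=D^\top H_*\Gamma_*-B^\top H_*B\dot K_*$, that is, $R\dot K_*=D^\top H_*\Gamma_*$. \qed

\end{document}
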